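\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The mixing time of an unaligned Gibbs sampler\\ to within one step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gibbs sampler on $[0,1]^2$ whose target has density proportional to $\exp(-A^2(u-v)^2)$. Gerencs\'er proved that its mixing time has order $A^2$. We determine the mixing time to within a single step: at total variation distance $\eps$ it equals
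$$\Big\lceil 8\tau(\eps)\big(A-1/\sqrt\pi\big)^2+b(\eps)+O(A^{-1/4})\Big\rceil .$$
We prove a formula of the same precision for de Finetti's almost exchangeable prior on every connected network. There $1/\sqrt\pi$ is replaced by the expected range of the Gaussian free field of the network.
\end{abstract}

\section{Introduction}

Anyone who samples with a Markov chain has to decide when to stop it. On continuous state spaces, theory rarely gives more than the order of magnitude of the number of steps needed. Boundaries are one obstacle to greater precision, because they distort the transitions in a way that seldom has an explicit solution.

This paper treats an example of Diaconis for which the number of steps can nevertheless be pinned down. For large $A$, let $\pi_A$ be the distribution on $[0,1]^2$ with density proportional to $\exp(-A^2(u-v)^2)$. The chain $X(t)$ picks one of the two coordinates with a fair coin and redraws it from its conditional distribution under $\pi_A$. With $K$ denoting the transition kernel, put
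$$V_x(t)=\|K^t(x,\cdot)-\pi_A\|_{\rm TV},\qquad V(t)=\sup_xV_x(t),$$
$$t_{\rm mix}(X,\eps)=\min\{t:V(t)\le\eps\}.$$
Gerencs\'er \cite{G} proved Diaconis's conjecture that $t_{\rm mix}(X,\eps)=O(A^2)$, with a lower bound of the same order for small $\eps$.

To state our result we use the Neumann heat kernel of $[0,1]$ started at $0$,
$$p_s(y)=1+2\sum_{k\ge1}e^{-\pi^2k^2s}\cos(k\pi y),\qquad D(s)=\frac12\int_0^1|p_s(y)-1|\,dy .$$
The function $D$ decreases strictly from $1$ to $0$. Let $\tau(\eps)$ be its inverse.

\begin{theorem}\label{thm:square}
For every $0<\eps<1$ there is a constant $b(\eps)$ such that, as $A\to\infty$,
$$t_{\rm mix}(X,\eps)=\Big\lceil 8\tau(\eps)\big(A-1/\sqrt\pi\big)^2+b(\eps)+O(A^{-1/4})\Big\rceil .$$
\end{theorem}

Thus for every large $A$ the mixing time is one of two consecutive integers. The formula decides between them for all but a proportion $O(A_0^{-1/4})$ of the parameters $A\in[A_0,2A_0]$.

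The proof works in every dimension. Let $c_{ij}=c_{ji}\ge0$, with $c_{ii}=0$, be the weights of a fixed connected network on $d\ge2$ vertices, and put $c_i=\sum_jc_{ij}$. Now let $\pi_A$ have density proportional to
$$\exp\Big(-A^2\sum_{i<j}c_{ij}(u_i-u_j)^2\Big),\qquad u\in[0,1]^d,$$
and let $X$ redraw coordinate $i$ with probability $q_i>0$, where $\sum_i q_i=1$. Let $\varphi$ be the Gaussian free field with density proportional to $\exp(-\sum_{i<j}c_{ij}(\varphi_i-\varphi_j)^2)$ on $\{\varphi_1=0\}$, and set
$$S=\sum_i\frac{c_i}{q_i},\qquad \kappa=\E\big[\max_i\varphi_i-\min_i\varphi_i\big].$$

\begin{theorem}\label{thm:main}
There are constants $b_0,b_1$, depending only on the network and on $q$, and a universal function $\omega$, such that for every $0<\eps<1$, as $A\to\infty$,
$$t_{\rm mix}(X,\eps)=\Big\lceil 2S\,\tau(\eps)\,(A-\kappa)^2+b_0+b_1\omega(\eps)+O(A^{-1/4})\Big\rceil .$$
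\end{theorem}

The quantities $b_1$, $b_0$ and $\omega$ are given in \eqref{eq:b1}, \eqref{eq:b0} and \eqref{eq:omega}. For the square, $S=4$ and $\varphi_2\sim\cN(0,1/2)$, so $\kappa=1/\sqrt\pi$ and Theorem~\ref{thm:square} is a special case.

The closest earlier work besides \cite{G} is by Gerencs\'er and Ottolini \cite{GO}. For a fixed network and uniform $q$, they proved that the mixing time in a Wasserstein distance has order $A^2$, and they conjectured similar bounds in total variation. Theorem~\ref{thm:main} contains such bounds.

A diffusion limit alone would leave an error of $o(A^2)$ steps. Reducing the error to $o(1)$ requires $V(t)$ up to $o(A^{-2})$, and three further effects then matter. A typical state has range $\kappa/A$, so the diagonal available to the chain has length $1-\kappa/A$. The boundary layer at the starting corner shifts time by $b_0$ steps. Finally, the departure of the motion from a Gaussian law contributes $b_1\omega(\eps)$ steps.

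Several ideas are borrowed. The weighted barycenter and the monotone coupling come from \cite{GO}. Chains with small steps were compared spectrally with the Neumann Laplacian in \cite{DL,DLM}. Moving the boundary to improve a diffusion approximation goes back to Siegmund \cite{S}, and combining interior and boundary correctors is standard in homogenization \cite{BLP}.

Section~\ref{sec:prelim} introduces two auxiliary chains and collects local estimates. Section~\ref{sec:dyn} constructs approximate eigenfunctions and shows that they govern the evolution. Section~\ref{sec:mix} identifies the worst starting point and proves Theorem~\ref{thm:main}. Section~\ref{sec:further} treats the spectral gap and the choice of $q$, and compares the formula with the simulations of \cite{G}.

\section{Preliminaries, auxiliary chains}\label{sec:prelim}

We multiply all coordinates by $L=\sqrt2A$. The state space becomes $\Omega=[0,L]^d$, and the target density is proportional to $e^{-H}$, where
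$$H(x)=\frac12\sum_{i<j}c_{ij}(x_i-x_j)^2 .$$
Put $\hat x_i=c_i^{-1}\sum_jc_{ij}x_j$. An update of coordinate $i$ draws it from $\cN(\hat x_i,1/c_i)$ conditioned on $[0,L]$. We call this kernel $E_i$, so that $K=\sum_i q_iE_i$. Conditioning on $[0,\infty)$ instead gives the \emph{corner chain} $X^+$ on $\Omega_+=[0,\infty)^d$, with kernels $E_i^+$ and $K_+$. Omitting the conditioning gives the \emph{free chain} on $\R^d$, with kernel $K_0$.

Unindexed $c,C,m$ denote positive constants that do not depend on $L$, and $L$ is assumed large. We write $\tO(L^{-r})$ for $O(L^{-r}\log^CL)$. A quantity is \emph{negligible} if it is $O(L^{-r})$ for every $r$. Throughout,
$$N=\lfloor\log L\rfloor,\qquad t_0=2N^2 .$$

Let $w_i=c_i/(Sq_i)$, so that $\sum_i w_i=1$. Decompose $x=\bar x\one+\eta$, where $\bar x=\sum_i w_ix_i$. Let $\mu$ be the multiple of $e^{-H}dx$ that equals $d\bar x\otimes\gamma(d\eta)$, with $\gamma$ a centered Gaussian probability measure. Define
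$$a=\E_\gamma\max_i\eta_i=-\E_\gamma\min_i\eta_i=\kappa/\sqrt2,\qquad \ell=L-2a,$$
$$\xi(x)=\frac{\bar x-a}{\ell},\qquad \Lambda=S\ell^2=2S(A-\kappa)^2 .$$
We have $x\in\Omega$ exactly when $-\min_i\eta_i\le\bar x\le L-\max_i\eta_i$. Hence $Z=\mu(\Omega)$ differs negligibly from $\ell$, and $\pi_A=Z^{-1}\mu|_\Omega$. The reflection $f^*(x)=f(L\one-x)$ commutes with $K$ and $K_0$, and $\xi^*=1-\xi$. Let $\Omega'=\Omega\cap\{\bar x\le L/2\}$.

Unless indicated otherwise, norms and inner products of functions are those of $L^2(\mu)$ on the state space in question. Each $E_i$ is an orthogonal projection. So $K$ is self-adjoint with spectrum in $[0,1]$, and its Dirichlet form is
$$\cE(f)=\ip{f}{(I-K)f}=\sum_i q_i\|f-E_if\|^2 .$$
The same holds for $K_+$.

We need two facts about a single update. First, $\cN(z,1/c_i)$ conditioned on an interval $J$ is an exponential family in $z$. It is stochastically increasing in $z$, and the derivative of its mean is $c_i$ times its variance. This variance is at most $|J|^2/4$, and conditioning a normal law on an interval does not increase its variance. Hence the monotone coupling of the laws at $z$ and $z'$ has mean distance at most
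\begin{equation}\label{eq:lip}
\min(1,c_i|J|^2/4)\,|z-z'|
\end{equation}
(compare \cite[Lemma 3.3]{GO}). Monotonicity also shows that $K$ preserves coordinatewise decreasing functions.

Second, in our chains $\hat x_i$ lies in the conditioning interval, which therefore has Gaussian probability at least $1/3$. If $|f(x)|\le(1+|x|)^m$, then Gaussian tail bounds and the Cauchy--Schwarz inequality give
\begin{align}
|(K_+-K_0)f(x)|&\le C(1+|x|)^m\sum_ie^{-c\hat x_i^2}&&(x\in\Omega_+),\label{eq:tr1}\\
|(K-K_+)f(x)|&\le CL^m\sum_ie^{-c(L-\hat x_i)^2}&&(x\in\Omega).\label{eq:tr2}
\end{align}
Each form $\hat x_i^2+H(x)$ is positive definite. So the right side of \eqref{eq:tr1} has $L^1$ and $L^2$ norms at most $Ce^{-cn^2}$ on $\{|x|\ge n\}$. The right side of \eqref{eq:tr2} has negligible $L^1$ and $L^2$ norms on $\Omega'$, where $\hat x_i\le L/2+C|\eta|$.

\begin{lemma}\label{lm:smooth}
\begin{enumerate}
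\item[(a)] Start $X$ or $X^+$ at $x$ and condition on a sequence of updated indices that contains every index. The resulting state has density at most $Ce^{H(x)}$ with respect to $\mu$.
\item[(b)] For every $x\in\Omega$, the measure $K^{t_0}(x,\cdot)$ is the sum of $f\mu$, with $0\le f\le C$, and a nonnegative measure of negligible mass. The bounds are uniform in $x$.
\item[(c)] Start both chains at $0$. Given the indices, their $m$-th moments at time $t\ge1$ are at most $Ct^m$. They can be coupled with the same indices so that, outside an event of negligible probability, they agree and stay in $[0,2N^3]^d$ up to time $t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a set $U$ of indices, let $\mu_U$ be $e^{-H}$ times Lebesgue measure in the coordinates of $U$, with the other coordinates frozen at their values in $x$. Then $\delta_x=e^{H(x)}\mu_\emptyset$. Updating $i\in U$ preserves $\mu_U$. Updating $i\notin U$ produces a measure whose density with respect to $\mu_{U\cup\{i\}}$ is the conditional density of coordinate $i$ evaluated at $x_i$. This is at most $C$, and the second case occurs $d$ times.

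(b) Updating $x_i$ to $x_i'$ changes $H$ by $\frac{c_i}2[(x_i'-\hat x_i)^2-(x_i-\hat x_i)^2]$. By connectedness, $\sum_i q_ic_i(x_i-\hat x_i)^2\ge cH$. Thus $KH\le(1-c)H+C$, and after decreasing $c$ we have $KH\le(1-c)H$ outside a fixed set $\{H\le H_0\}$. The chain avoids this set for $N^2$ steps with probability at most $CL^2e^{-cN^2}$. After the first visit, every index is drawn within $N^2$ steps, except with probability $Ce^{-cN^2}$. Apply (a) at that visit.

(c) In one step the largest coordinate grows by at most $|x_i'-\hat x_i|$, which has uniformly Gaussian tails. This gives the moment bound. It also shows that all of the first $t_0$ increases are at most $N$, outside a negligible event. For the coupling, let $X$ copy $X^+$ as long as the new value is at most $L$.
\end{proof}

Next we cut $\Omega$ or $\Omega_+$ into \emph{slabs} $\{n\sigma\le x_1<(n+1)\sigma\}$, $n\ge0$. We take $\sigma_0/2\le\sigma\le\sigma_0$, where $\sigma_0=(2c_1)^{-1/2}$. For $\Omega$ we also require $n_L=L/\sigma$ to be an integer. Since $\mu=dx_1\otimes\gamma$ in the coordinates $(x_1,\eta)$, every slab has measure between $c$ and $C$. Write $\one_n$ for the indicator of slab $n$ and $[f]_n$ for the mean of $f$ on it.

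\begin{lemma}\label{lm:slab}
On $\Omega$ and on $\Omega_+$, every $f\in L^2(\mu)$ satisfies
$$\sum_n\|(f-[f]_n)\one_n\|^2+\sum_n([f]_{n+1}-[f]_n)^2\le C\,\cE(f).$$
\end{lemma}

\begin{proof}
The union $\Sigma$ of two consecutive slabs is a product of intervals. Consider the Gibbs sampler $K_\Sigma=\sum_i q_iE_i^\Sigma$ for $\mu|_\Sigma$. The factor in \eqref{eq:lip} is at most $\chi_i$, where $\chi_1=1/2$ and $\chi_i=1$ for $i\ne1$. The matrix $(\chi_ic_{ij}/c_i)$ is irreducible and substochastic, with one deficient row. So it has a positive left eigenvector $v$ with eigenvalue $r<1$.

Under the monotone coupling, the distance $\sum_i(v_i/q_i)|x_i-y_i|$ decreases in expectation by at least $(1-r)\sum_i v_i|x_i-y_i|$. Thus $K_\Sigma$ contracts Lipschitz constants by a factor $1-c$ that does not depend on $\Sigma$. It follows that $\|K_\Sigma^tf\|\le C_f(1-c)^t$ for Lipschitz $f$ of mean zero. Such functions are dense among those of mean zero, so $K_\Sigma$ has spectral gap at least $c$. (This argument is standard; see \cite{O}.)

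With $f_\Sigma$ the mean of $f$ on $\Sigma$, we obtain
$$\int_\Sigma(f-f_\Sigma)^2d\mu\le C\sum_i\int_\Sigma(f-E_i^\Sigma f)^2d\mu\le C\sum_i\int_\Sigma(f-E_if)^2d\mu .$$
The last step holds because $E_i^\Sigma f$ is the best approximation of $f$ on $\Sigma$ by a function not depending on $x_i$. On $\Omega_+$, read $E_i^+$ for $E_i$. Summing over $\Sigma$ proves the lemma.
\end{proof}

Call $f$ \emph{admissible} if $0\le f\le C$ and $\int_\Omega f\,d\mu\le1$. The next estimate is a weak form of the Nash argument of \cite{DS}.

\begin{lemma}\label{lm:nash}
If $f$ is admissible and $t=O(L^2)$, then $\|K^tf\|\le C(1+t)^{-1/6}$.
\end{lemma}

\begin{proof}
Group the slabs into blocks of between $r$ and $2r$ consecutive ones, where $1\le r\le n_L$. Lemma~\ref{lm:slab} and the Poincar\'e inequality for a path give
$$\|u\|^2\le Cr^2\cE(u)+C\|u\|_{L^1}^2/r .$$
Take $u=K^tf$. Then $\|u\|_{L^1}\le1$, and $\cE(u)\le\|f\|^2/(1+t)$ by the spectral theorem. Choose $r=\lceil(1+t)^{1/3}\rceil$.
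\end{proof}

\section{Dynamics along the diagonal}\label{sec:dyn}

We construct functions that are eigenfunctions of $K$ up to a relative error $\tO(L^{-9/2})$. They are built first for the free chain and then repaired at the corners. We then show that they capture all of the slow motion.

\subsection{Away from the corners}

Let one step of the free chain take $(\bar x,\eta)$ to $(\bar x+\Delta,\eta')$. The law of $(\Delta,\eta')$ depends only on $\eta$. Define
$$M_nh(\eta)=\frac1{n!}\,\E[\Delta^nh(\eta')\mid\eta].$$
These operators map polynomials to polynomials. When $\eta\sim\gamma$, reversibility shows that $(\eta,\eta',\Delta)$ and $(\eta',\eta,-\Delta)$ have the same law. So the adjoint of $M_n$ in $L^2(\gamma)$ is $(-1)^nM_n$.

The operator $M_0$ does not raise degrees. If $M_0h=h$, then $\E(h(\eta')-h(\eta))^2=0$, so $h$ depends on no coordinate and is constant. Hence $I-M_0$ is invertible on polynomials of $\gamma$-mean zero.

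When index $i$ is drawn, $\Delta=w_i(\hat x_i-x_i+c_i^{-1/2}\zeta)$ with $\zeta$ an independent standard normal variable. Under $\gamma$ we have $\hat x_i-x_i\sim\cN(0,1/c_i)$. Therefore
$$M_11=\frac1S\sum_ic_i(\hat x_i-x_i)=0,\qquad \E_\gamma M_21=\sum_i\frac{q_iw_i^2}{c_i}=\frac1S .$$
In particular, $\bar x$ is harmonic for $K_0$. By the adjoint relation, $\E_\gamma M_1h=0$ for all polynomials $h$, and $\E_\gamma M_31=0$. So we may define polynomials $h_2,h_3,h_4$ of mean zero by
\begin{align*}
(I-M_0)h_2&=M_21-1/S,\\
(I-M_0)h_3&=M_31+M_1h_2,\\
(I-M_0)h_4&=M_41+M_2h_2+M_1h_3-h_2/S-\beta,
\end{align*}
where $\beta=\E_\gamma[M_41+M_2h_2]$. Uniqueness shows that $h_2,h_4$ are even and $h_3$ is odd. Set
\begin{equation}\label{eq:b1}
b_1=S^2\beta-\tfrac12 .
\end{equation}

For $0\le k\le N$ write $\theta=\theta_k=k\pi/\ell$, and define
$$\lambda_k=1-\theta^2/S+\beta\theta^4,$$
$$\Phi_k=(1-\theta^2h_2+\theta^4h_4)\cos(k\pi\xi)+\theta^3h_3\sin(k\pi\xi).$$
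With $z=\mathrm i\theta$, the function $\Phi_k$ is the real part of $e^{z(\bar x-a)}(1+z^2h_2+z^3h_3+z^4h_4)$. Apply $K_0$ and expand $e^{z\Delta}$. The three equations above cancel the terms of order $z^2$, $z^3$ and $z^4$, so
\begin{equation}\label{eq:bulk}
|K_0\Phi_k-\lambda_k\Phi_k|\le C\theta^5(1+|\eta|)^m .
\end{equation}
The parities give $\Phi_k^*=(-1)^k\Phi_k$. Taylor expansion gives, on all of $\R^d$,
\begin{equation}\label{eq:taylor}
\Phi_k=1-\theta^2R+O\big(\theta^4(1+|x|)^m\big),\qquad R=\tfrac12(\bar x-a)^2+h_2(\eta).
\end{equation}
Note that $(K_0-I)R=1/S$.

\subsection{Near a corner}

By \eqref{eq:taylor}, the main error caused by the boundary is $-\theta^2g$, where
$$g=(K_+-K_0)R\quad\text{on }\Omega_+ .$$
By \eqref{eq:tr1}, $g$ has norm at most $Ce^{-cn^2}$ on $\{|x|\ge n\}$. The next lemma is the reason for the choice of $a$.

\begin{lemma}\label{lm:mean}
$\int_{\Omega_+}g\,d\mu=0$.
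\end{lemma}

\begin{proof}
Consider
$$\Psi=\tfrac12(\bar x-L/2)^2+h_2=R-\tfrac\ell2(\bar x-a)+\tfrac{\ell^2}8 .$$
It satisfies $\Psi^*=\Psi$ and $(K_0-I)\Psi=1/S$. Stationarity and symmetry give
$$0=\int_\Omega(K-I)\Psi\,d\mu=\frac ZS+2\int_{\Omega'}(K-K_0)\Psi\,d\mu .$$
By \eqref{eq:tr1} and \eqref{eq:tr2}, we may replace $K$ by $K_+$ and $\Omega'$ by $\Omega_+$ in the last integral, with negligible error. Hence
$$\ell\Big(\frac1S-\int_{\Omega_+}(K_+-K_0)\bar x\,d\mu\Big)+2\int_{\Omega_+}g\,d\mu\longrightarrow0\qquad(\ell\to\infty).$$
Neither integral depends on $\ell$, so both coefficients of this affine function of $\ell$ vanish.
\end{proof}

\begin{proposition}\label{prp:B}
There is a unique $B\in L^2(\Omega_+,\mu)$ with $(I-K_+)B=g$. Its norm on $\{\max_ix_i\ge n\}$ is at most $Ce^{-cn}$.
\end{proposition}

\begin{proof}
The difference of two solutions has zero Dirichlet form. By Lemma~\ref{lm:slab} it is constant, hence zero because $\mu(\Omega_+)=\infty$.

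For existence we pass to coordinates in which $\cE$ is coercive. Let $\cH_n$ consist of the pairs $(u_n,v_n)$, where $u_n\in L^2$ is supported on slab $n$ and has mean zero, and $v_n\in\R$. Let $\cH=\bigoplus_{n\ge0}\cH_n$. To a finitely supported $\mathbf u=(u_n,v_n)_n$ associate
$$f_{\mathbf u}=\sum_n(u_n+v_n\one_{\le n}),\qquad \one_{\le n}=\one_0+\dots+\one_n .$$
Every $L^2$ function supported on finitely many slabs arises in this way, with $v_n=[f]_n-[f]_{n+1}$. Define blocks $\Gamma_{nn'}:\cH_{n'}\to\cH_n$ by
$$\ip{\mathbf u}{\Gamma\mathbf u'}=\ip{f_{\mathbf u}}{(I-K_+)f_{\mathbf u'}} .$$
Lemma~\ref{lm:slab} says that $\Gamma\ge cI$. We claim that
\begin{equation}\label{eq:blocks}
\|\Gamma_{nn'}\|\le Ce^{-c(n-n')^2}.
\end{equation}

Only $E_1^+$ moves between slabs. On each line parallel to the first axis, $\one_jE_1^+\one_k$ has rank one. Its norm there is the geometric mean of the conditional probabilities of slabs $j$ and $k$. One of these slabs is at distance at least $(|j-k|-1)\sigma/2$ from $\hat x_1$. Therefore the operator $\one_j(I-K_+)\one_k$ has norm at most $Ce^{-c(j-k)^2}$.

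Now take unit vectors $\mathbf u\in\cH_n$ and $\mathbf u'\in\cH_{n'}$, with $n\le n'$. Since $I-K_+$ annihilates constants, we may replace $f_{\mathbf u'}$ by $f_{\mathbf u'}-v'_{n'}$. This function is supported on the slabs $k\ge n'$, while $f_{\mathbf u}$ is supported on the slabs $j\le n$. Both have norm at most $C$ on each slab. Summing over $j$ and $k$ gives \eqref{eq:blocks}.

So $\Gamma$ is bounded and invertible on $\cH$. We now use the conjugation argument of Combes and Thomas \cite{CT}. By \eqref{eq:blocks} and Schur's test, the operator $\Gamma^\alpha$ with blocks $e^{\alpha(n-n')}\Gamma_{nn'}$ tends to $\Gamma$ in norm as $\alpha\to0$. Fix $\alpha>0$ for which it is invertible.

Let $\mathbf g$ represent the functional $\mathbf u\mapsto\ip{g}{f_{\mathbf u}}$. Its $n$-th block consists of the centered restriction of $g$ to slab $n$ and the number $\int g\one_{\le n}\,d\mu$. By Lemma~\ref{lm:mean}, this number equals $-\int g(1-\one_{\le n})\,d\mu$. Hence $\|\mathbf g_n\|\le Ce^{-cn^2}$. Applying $(\Gamma^\alpha)^{-1}$ to $(e^{\alpha n}\mathbf g_n)_n$ shows that the solution of $\Gamma\mathbf u=\mathbf g$ satisfies $\|\mathbf u_n\|\le Ce^{-\alpha n}$.

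The series $B=f_{\mathbf u}$ therefore converges in $L^2$, and $\|B\one_n\|\le Ce^{-\alpha n}$. The identity $(I-K_+)B=g$ holds against a dense set of test functions, hence in $L^2$. This gives the decay in $x_1$. Any other coordinate could have been used to define the slabs, so uniqueness gives the decay in all of them.
\end{proof}

The function $Q=R+B$ solves $(K_+-I)Q=1/S$. Let $T$ be the first time by which every index has been drawn. For the corner chain started at $0$, define
\begin{equation}\label{eq:b0}
b_0=\E\big[T-S\,Q(X^+(T))\big].
\end{equation}
The time $T$ has an exponential tail. By Lemma~\ref{lm:smooth}, $X^+(T)$ has a bounded density and all moments. So $Q(X^+(T))$ is well defined and square integrable.

\subsection{The slow modes}

For $0\le k\le N$, define on $\Omega$
$$F_k=\Phi_k-\theta^2\big(B+(-1)^kB^*\big).$$
In particular $F_0=1$. Put $U_y=\{x\in\Omega:\xi(x)\le y\}$.

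\begin{lemma}\label{lm:modes}
Uniformly for $1\le k\le N$ and for $y$ in a compact subset of $(0,1)$,
\begin{gather}
\|(K-\lambda_k)F_k\|=\tO(L^{-4}),\qquad \|F_k-\cos(k\pi\xi)\|=\tO(L^{-3/2}),\label{eq:res}\\
\|F_k\|^2=\frac\ell2+\tO(L^{-2}),\qquad \int_{U_y}F_k\,d\mu=\frac{\ell\sin(k\pi y)}{k\pi}+\tO(L^{-2}).\label{eq:int}
\end{gather}
\end{lemma}

\begin{proof}
We first check that $(K-K_+)B$ has negligible norm on $\Omega$. Put $\phi_i=E_i^+\one_{\Omega^c}$, which does not depend on $x_i$. On $\Omega$,
$$E_i^+B-E_iB=E_i^+(B\one_{\Omega^c})-E_i(\phi_iB).$$
The function $\phi_i$ is uniformly negligible on $\{\max_j x_j\le L/2\}$, and $B$ has negligible norm outside this set. So both terms have negligible norm.

With $\widetilde B=B+(-1)^kB^*$, write
$$(K-\lambda_k)F_k=(K_0-\lambda_k)\Phi_k+(K-K_0)\Phi_k+\theta^2(I-K)\widetilde B-\theta^2(1-\lambda_k)\widetilde B .$$
By symmetry it suffices to estimate this in $L^2(\Omega')$. The first term is $O(\theta^5\sqrt L)$ by \eqref{eq:bulk}, and the last is $O(\theta^4)$. The second is $-\theta^2g+O(\theta^4)$, by \eqref{eq:taylor}, \eqref{eq:tr1} and \eqref{eq:tr2}. The third differs negligibly from $\theta^2(g+(-1)^kg^*)$, and $g^*$ has negligible norm on $\Omega'$. The two multiples of $g$ cancel, which proves the first estimate in \eqref{eq:res}. The second follows directly from the definition of $F_k$.

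For \eqref{eq:int}, we may discard the event $|\eta|>cL$. Given $\eta$, the variable $u=\bar x-a$ runs over $[\alpha_-,\ell-\alpha_+]$, where $\alpha_-=-\min_i\eta_i-a$ and $\alpha_+=\max_i\eta_i-a$. Both have mean zero. We have
\begin{align*}
\int_{\alpha_-}^{y\ell}\cos(\theta u)\,du&=\frac{\sin(k\pi y)}\theta-\alpha_-+O(\theta^2|\alpha_-|^3),\\
\int_{\alpha_-}^{\ell-\alpha_+}\cos^2(\theta u)\,du&=\frac\ell2-\alpha_--\alpha_++O\big(\theta^2(|\alpha_-|^3+|\alpha_+|^3)\big).
\end{align*}
Averaging over $\eta$ gives the main terms, with error $O(\theta^2)$. The terms linear in $\theta^2h_2$ contribute $O(\theta^2)$, since $\E_\gamma h_2=0$. The terms involving $B$ contribute $O(\theta^2)$, since $B\in L^1\cap L^2$. All other terms contribute $O(\theta^3L)$.
\end{proof}

\begin{lemma}\label{lm:complete}
If $f$ is orthogonal to $F_0,\dots,F_N$, then $\cE(f)\ge cN^2L^{-2}\|f\|^2$.
\end{lemma}

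\begin{proof}
By Lemma~\ref{lm:slab}, $f$ is within $C\cE(f)^{1/2}$ of the step function $\sum_n[f]_n\one_n$. Expand the sequence $([f]_n)_n$ in the orthogonal basis
$$\cos\big(k\pi(n+\tfrac12)/n_L\big),\qquad 0\le k<n_L .$$
This basis diagonalizes the form $\sum_n([f]_{n+1}-[f]_n)^2$, with eigenvalues $4\sin^2(k\pi/2n_L)\ge4k^2/n_L^2$. So the part with $k>N$ has norm at most $C(L/N)\cE(f)^{1/2}$.

For $k\le N$, the coefficients are $O(\|f\|/\sqrt L)$. The $k$-th basis step function differs pointwise from $\cos(k\pi\xi)$ by at most $Ck(1+|\eta|)/L$. By \eqref{eq:res}, it is within $\tO(L^{-1/2})$ of $F_k$ in norm. The distance from $f$ to the span of $F_0,\dots,F_N$ equals $\|f\|$, and we conclude that
$$\|f\|\le C(L/N)\,\cE(f)^{1/2}+\tO(L^{-1})\|f\| .\qedhere$$
\end{proof}

\begin{proposition}\label{prp:evol}
Uniformly for admissible $f$ and for $t/L^2$ in a compact subset of $(0,\infty)$,
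$$\Big\|K^tf-\sum_{k=0}^N\lambda_k^t\,\frac{\ip{f}{F_k}}{\|F_k\|^2}\,F_k\Big\|=\tO(L^{-17/6}).$$
In $L^1(\mu)$ the error is therefore $\tO(L^{-7/3})$.
\end{proposition}

\begin{proof}
Let $e_k=F_k/\|F_k\|$, so that $\|(K-\lambda_k)e_k\|=\tO(L^{-9/2})$. For $j\ne k$ we have $|\lambda_j-\lambda_k|\ge cL^{-2}$, and self-adjointness gives $\ip{e_j}{e_k}=\tO(L^{-5/2})$. Let $\Pi$ be the orthogonal projection onto the span of $e_0,\dots,e_N$. These estimates, Lemma~\ref{lm:complete} and $K\ge0$ give
\begin{equation}\label{eq:split}
\|(I-\Pi)K\Pi\|=\tO(L^{-9/2}),\qquad \|(I-\Pi)K(I-\Pi)\|\le1-cN^2/L^2 .
\end{equation}

Write $f_j=K^jf$. By Lemma~\ref{lm:nash}, $\|f_t\|\le CL^{-1/3}$ and $\sum_{j<t}\|f_j\|\le CL^{5/3}$. Iterating \eqref{eq:split} yields
$$\|(I-\Pi)f_t\|\le Ce^{-cN^2}+\tO(L^{-9/2})\sum_{j<t}\|f_j\|=\tO(L^{-17/6}).$$
Similarly, since $0<\lambda_k\le1$,
$$\ip{f_t}{e_k}-\lambda_k^t\ip{f}{e_k}=\sum_{j<t}\lambda_k^{t-1-j}\ip{f_j}{(K-\lambda_k)e_k}=\tO(L^{-17/6}).$$
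Finally, by near-orthogonality, $\Pi f_t$ differs from $\sum_k\ip{f_t}{e_k}e_k$ by $\tO(L^{-5/2})\|f_t\|=\tO(L^{-17/6})$.
\end{proof}

\section{Overall mixing}\label{sec:mix}

We first record the properties of the heat kernel that we need. Define
$$G(s,y)=\int_0^y(p_s-1)=2\sum_{k\ge1}e^{-\pi^2k^2s}\,\frac{\sin(k\pi y)}{k\pi},$$
$$G_1=-b_0\,\partial_sG+b_1s\,\partial_s^2G .$$

\begin{lemma}\label{lm:heat}
We have $p_s'<0$ on $(0,1)$. If $y_s\in(0,1)$ is the point where $p_s=1$, then $D(s)=G(s,y_s)$ and $D'(s)=\partial_sG(s,y_s)<0$. Every symmetric probability measure $\rho$ on $\R/2\mathbb Z$ satisfies
$$\frac12\int_0^1|p_s*\rho-1|\le D(s),$$
with equality only for $\rho=\delta_0$ and $\rho=\delta_1$.
\end{lemma}

\begin{proof}
With $r=e^{-\pi^2s}$, Jacobi's triple product formula reads
$$p_s(y)=\prod_{n\ge1}(1-r^{2n})\big(1+2r^{2n-1}\cos(\pi y)+r^{4n-2}\big).$$
This shows that $p_s'<0$ on $(0,1)$. Hence $y_s$ is unique and smooth in $s$, and $D(s)=G(s,y_s)$. As $\partial_yG$ vanishes at $y_s$, we get $D'(s)=\partial_sG(s,y_s)=p_s'(y_s)$.

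The inequality is the triangle inequality on the circle. If equality holds, then no two translates of $p_s-1$ by points in the support of $\rho$ take strictly opposite signs anywhere. The set $\{p_s>1\}$ is a proper arc, and $p_s<1$ outside its closure. So $\rho$ is a point mass, which by symmetry sits at $0$ or $1$.
\end{proof}

In the next two lemmas $s=t/\Lambda$ ranges over a fixed compact subset of $(0,\infty)$. We fix a compact interval $Y\subset(0,1)$ containing all the corresponding $y_s$ in its interior.

\begin{lemma}\label{lm:corner}
Uniformly for $y\in Y$,
$$K^t(0,U_y)-\pi_A(U_y)=G(s,y)+\Lambda^{-1}G_1(s,y)+\tO(L^{-7/3}).$$
\end{lemma}

\begin{proof}
Start at $0$. For $j\le t_0$, let $f^{(j)}$ be the density of the measure $P(T=j,\,X(j)\in\cdot\,)$. It is admissible by Lemma~\ref{lm:smooth}(a), and $P(T>t_0)$ is negligible. Apply Proposition~\ref{prp:evol} to each $K^{t-j}f^{(j)}$ and integrate over $U_y$. The terms with $k=0$ give $\pi_A(U_y)$, up to a negligible error. By \eqref{eq:int},
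\begin{equation}\label{eq:sum}
K^t(0,U_y)-\pi_A(U_y)=2\sum_{k=1}^N\alpha_k\frac{\sin(k\pi y)}{k\pi}+\tO(L^{-7/3}),
\end{equation}
where $\alpha_k=\sum_{j\le t_0}\lambda_k^{t-j}\ip{f^{(j)}}{F_k}$.

By \eqref{eq:taylor},
$$F_k=1-\theta^2Q-(-1)^k\theta^2B^*+O\big(\theta^4(1+|x|)^m\big).$$
Use the coupling of Lemma~\ref{lm:smooth}(c). Its exceptional event contributes negligibly by the Cauchy--Schwarz inequality, because on $\{T=j\}$ both $F_k(X(j))$ and $Q(X^+(j))$ have second moment $O(L)$. Also, $B^*$ has negligible norm on $[0,2N^3]^d$. Hence
$$\ip{f^{(j)}}{F_k}=\E\big[1-\theta^2Q(X^+(T));\,T=j\big]+\tO(L^{-4}).$$
Since $\lambda_k^{-j}=1+j\theta^2/S+\tO(L^{-4})$, definition \eqref{eq:b0} gives
$$\alpha_k=\lambda_k^t\,(1+b_0\theta^2/S)+\tO(L^{-4}).$$
Now $\theta^2/S=\pi^2k^2/\Lambda$ and $\log\lambda_k=-\theta^2/S+b_1\theta^4/S^2+O(\theta^6)$. Therefore
$$\alpha_k=e^{-\pi^2k^2s}\Big(1+\frac{b_0\pi^2k^2+b_1s\pi^4k^4}{\Lambda}\Big)+\tO(L^{-4}).$$
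Insert this in \eqref{eq:sum}. The tails $k>N$ of the series for $G$ and $G_1$ are negligible.
\end{proof}

The worst starting point has to be identified to the same precision. We show that, for any start that could be the worst, a monotone set nearly realizes the total variation distance.

\begin{lemma}\label{lm:worst}
$\displaystyle V(t)=\sup_{y\in Y}\big[K^t(0,U_y)-\pi_A(U_y)\big]+\tO(L^{-8/3})$.
\end{lemma}

\begin{proof}
Only the upper bound needs proof. Fix $x\in\Omega$ and take $f$ from Lemma~\ref{lm:smooth}(b). Up to a measure of negligible mass, $K^t(x,\cdot)$ has density $\psi=ZK^{t-t_0}f$ with respect to $\pi_A$. Proposition~\ref{prp:evol} and Lemma~\ref{lm:modes} give
$$\psi=P(\xi)+r,\qquad \|r\|_{L^2(\pi_A)}=\tO(L^{-2}),$$
where
$$P(y)=1+2\sum_{k=1}^N\lambda_k^{t-t_0}\ip{f}{F_k}\cos(k\pi y).$$

Let $\rho_x$ be the law on $\R/2\mathbb Z$ of $\pm\xi(X(t_0))$, with an independent fair sign. Since $\|f\|\le C$, \eqref{eq:res} shows that
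$$\lambda_k^{t-t_0}\ip{f}{F_k}=e^{-\pi^2k^2s}\int\cos(k\pi z)\,\rho_x(dz)+\tO(L^{-3/2}).$$
So $P-p_s*\rho_x\to0$ in $C^1$, uniformly in $x$ and $s$. Under $\pi_A$, the variable $\xi$ is supported on $[-a/\ell,1+a/\ell]$ and has density at most $\ell/Z=1+o(1)$. Its law thus tends in total variation to the uniform law on $[0,1]$. Consequently
$$V_x(t)=\frac12\int_0^1|p_s*\rho_x-1|+o(1).$$
By Lemma~\ref{lm:smooth}(c), $\rho_0\to\delta_0$ weakly, and so $V_0(t)=D(s)+o(1)$.

It suffices to consider those $x$ with $V_x(t)\ge V_0(t)$. By Lemma~\ref{lm:heat} and compactness of the set of pairs $(s,\rho)$, the measure $\rho_x$ then approaches $\{\delta_0,\delta_1\}$ weakly, uniformly over such $x$. Replacing $x$ by $L\one-x$ if necessary, we may assume that it approaches $\delta_0$. Then $P-p_s\to0$ in $C^1$. It follows that, on the range of $\xi$, the function $P-1$ has a single zero $y_*\in Y$, is positive to its left and negative to its right, and satisfies $|P(y)-1|\ge c|y-y_*|$.

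Wherever $\psi-1$ and $P(\xi)-1$ have opposite signs, both are at most $|r|$ in absolute value. For any $\delta>0$, splitting according to whether $|r|\le\delta$ gives
\begin{align*}
\int(\psi-1)_+\,d\pi_A-\int_{U_{y_*}}(\psi-1)\,d\pi_A
&\le\delta\,\pi_A\big(|P(\xi)-1|\le\delta\big)+\delta^{-1}\|r\|_{L^2(\pi_A)}^2\\
&\le C\delta^2+\delta^{-1}\tO(L^{-4}).
\end{align*}
With $\delta=L^{-4/3}$ we get
$$V_x(t)\le K^t(x,U_{y_*})-\pi_A(U_{y_*})+\tO(L^{-8/3}).$$
All $w_i$ are positive, so the indicator of $U_{y_*}$ is coordinatewise decreasing. Hence $K^t(x,U_{y_*})\le K^t(0,U_{y_*})$, which completes the proof.
\end{proof}

We can now prove the main theorem, with
\begin{equation}\label{eq:omega}
\omega(\eps)=-\tau\,\frac{\partial_s^2G(\tau,y_\tau)}{\partial_sG(\tau,y_\tau)},\qquad\tau=\tau(\eps).
\end{equation}

\newtheorem*{restated}{Theorem \ref{thm:main}}
\begin{restated}
For every $0<\eps<1$, as $A\to\infty$,
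$$t_{\rm mix}(X,\eps)=\Big\lceil 2S\,\tau(\eps)\,(A-\kappa)^2+b_0+b_1\omega(\eps)+O(A^{-1/4})\Big\rceil .$$
\end{restated}

\begin{proof}
By Lemma~\ref{lm:heat}, $G(s,y)\le D(s)-c(y-y_s)^2$ for $y\in Y$. Since $G_1$ is smooth, the maximum of $G+\Lambda^{-1}G_1$ over $Y$ exceeds its value at $y_s$ by $O(\Lambda^{-2})$. Lemmas~\ref{lm:corner} and~\ref{lm:worst} therefore give
$$V(t)=D(s)+\Lambda^{-1}G_1(s,y_s)+\tO(L^{-7/3}),\qquad s=t/\Lambda .$$

Put $t_*=\Lambda\tau+b_0+b_1\omega(\eps)$. By \eqref{eq:omega},
$$G_1(\tau,y_\tau)=-D'(\tau)\big(b_0+b_1\omega(\eps)\big).$$
Expanding around $s=\tau$, we find for integers $t$ with $|t-t_*|\le2$ that
$$V(t)=\eps+\frac{D'(\tau)}{\Lambda}\Big(t-t_*+\tO(A^{-1/3})\Big).$$
Recall that $D'(\tau)<0$. For large $A$, it follows that $V(t)<\eps$ at $t=\lceil t_*+A^{-1/4}\rceil$, and $V(t)>\eps$ at $t=\lceil t_*-A^{-1/4}\rceil-1$. Since $V$ is nonincreasing,
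$$\lceil t_*-A^{-1/4}\rceil\le t_{\rm mix}(X,\eps)\le\lceil t_*+A^{-1/4}\rceil .$$
Substituting $\Lambda=2S(A-\kappa)^2$ finishes the proof.
\end{proof}

The constants in the formula are defined without reference to $A$. The number $b_1$ comes from a finite linear system for the free chain, and $b_0$ comes from one Poisson equation for the corner chain. We do not know a closed form for $b_0$. How large $A$ must be depends on $\eps$, $q$ and the network, and we claim no uniformity in $d$.

\section{Further estimates}\label{sec:further}

The approximate eigenfunctions also determine the spectral gap to high precision.

\begin{theorem}
With $\Lambda=2S(A-\kappa)^2$, the spectral gap of $K$ equals
$$\frac{\pi^2}{\Lambda}-\Big(b_1+\frac12\Big)\frac{\pi^4}{\Lambda^2}+\tO(A^{-9/2}).$$
\end{theorem}

\begin{proof}
By \eqref{eq:split}, $K$ is within $\tO(L^{-9/2})$ in norm of $\Pi K\Pi+(I-\Pi)K(I-\Pi)$. The second block has norm at most $1-cN^2/L^2$, which is less than $\lambda_2$. In the nearly orthonormal basis $e_0,\dots,e_N$, the first block is ${\rm diag}(\lambda_k)+\tO(L^{-9/2})$. Its Gershgorin discs are disjoint, so it has one eigenvalue within $\tO(L^{-9/2})$ of each $\lambda_k$. By the min-max principle, the gap of $K$ is $1-\lambda_1+\tO(L^{-9/2})$.
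\end{proof}

Theorem~\ref{thm:main} also shows how the coordinates should be selected.

\begin{proposition}
The choice $q_i\propto\sqrt{c_i}$ gives a smaller mixing time than any other fixed choice, once $A$ is large. For this choice $S=(\sum_i\sqrt{c_i})^2$ and $b_1=1/2$.
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $S\ge(\sum_i\sqrt{c_i})^2$, with equality only for this choice. This proves the first claim.

For this choice, $w_i^2/c_i=1/S$ for all $i$. With $\zeta_i=\sqrt{c_i}(x_i-\hat x_i)$ we get
$$M_21-\frac1S=\frac1{2S}\sum_iq_i(\zeta_i^2-1)=\frac1S(I-M_0)H .$$
Hence $h_2=(H-\E_\gamma H)/S$. In a stationary step, $H$ changes by half the difference of two independent $\chi^2_1$ variables. So
$$\E_\gamma M_2h_2=S^{-2}\,\E_\gamma[H(I-M_0)H]=\frac1{2S^2}.$$
Also $\Delta\sim\cN(0,2/S)$ in a stationary step, so $\E_\gamma M_41=1/(2S^2)$. Thus $\beta=1/S^2$ and $b_1=1/2$.
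\end{proof}

This case includes the square, where therefore $b(\eps)=b_0+\omega(\eps)/2$.

We close with a numerical comparison, which plays no part in the proofs. In \cite{G}, the time to reach distance $1/4$ from the corner was computed on a $500\times500$ grid. The series for $G$ gives $8\tau(1/4)\approx0.758965$.

\begin{center}
\begin{tabular}{l|rrr}
$A$ & $10$ & $50$ & $250$\\ \hline
computed in \cite{G} & $71$ & $1858$ & $47233$\\
$8\tau A^2$ & $75.9$ & $1897.4$ & $47435.3$\\
$8\tau(A-1/\sqrt\pi)^2$ & $67.6$ & $1854.8$ & $47221.4$
\end{tabular}
\end{center}

In the first two columns the last row falls short by $3.4$ and $3.2$ steps, which is consistent with adding one constant and rounding up. For $A=250$ the mesh of the grid is comparable to the step size of the chain, so accuracy to a single step should not be expected from that computation.

\end{document}
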